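# Shrinking Label Spaces in Partial Enumeration using Hollow Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial enumeration turns a high-order energy into a pairwise one whose labels are the states of overlapping patches. Olsson, Ulén, Boykov and Kolmogorov proved that the standard LP of this pairwise energy is the maximal relaxation on the patches. For cubes of side $K$ in a $d$-dimensional image with $q$ labels per pixel, this takes $q^{K^d}$ labels per node. We extend their theorem to *hollow* patches, from which most pixels have been removed. For short-range factors, $q^{O(K^{d-1})}$ labels then give a bound that is at least as tight on every instance. More generally, $q^{O(K^{d-1}+K^d/(g+1))}$ labels give a bound between those of patch sides $K$ and $K+g$. We prove that this exponent is optimal, up to a constant factor, among all linear programs and for every $g\ge0$. In particular, reproducing the original bound exactly requires size $q^{\Omega(K^d)}$, although a tighter bound is available at size $q^{O(K^{d-1})}$ per pixel.

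## 1 Introduction

Non-submodular and high-order MRF energies are commonly minimized through linear programming relaxations. These are tightened by keeping joint distributions on clusters of pixels [17, 20]. Olsson, Ulén, Boykov and Kolmogorov [13] proposed a convenient way to do this, called *partial enumeration*. Each patch becomes a super node, its labelings become labels, and hard pairwise constraints make overlapping patches agree. Their main theorem [13, Theorem A.3] states that Schlesinger's LP for this pairwise energy is equivalent to the *maximal* relaxation on the patches.

The patches may be larger than the factors, and [13] uses this freedom to close duality gaps in deconvolution and stereo. Let $\mathrm{LP}_K$ denote the bound given by sliding cubes of side $K$. It improves with $K$, but the number of labels is exponential in the volume $K^d$.

We determine how much of this cost is necessary. For nearest-neighbor energies in fixed dimension, the smallest LP with a prescribed strength has the following size, up to a factor of the number of pixels.

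| Required value, on every energy $E$ | Size |
|---|---|
| equal to $\mathrm{LP}_K(E)$ | $q^{\Theta(K^d)}$ |
| between $\mathrm{LP}_K(E)$ and $\mathrm{LP}_{K+g}(E)$, for $1\le g\le K$ | $q^{\Theta(K^d/g)}$ |
| between $\mathrm{LP}_K(E)$ and $\min E$ | $q^{\Theta(K^{d-1})}$ |

Every upper bound in the table is attained by partial enumeration itself, with patches of a different shape. The paper provides:

- an equivalence theorem for hollow patches, which contains the theorem of [13] as a special case (Theorem 3.2);
- a reduction of the exponent from the volume of a patch to its surface, with no loss on any instance (Theorem 3.3);
- matching lower bounds for arbitrary linear programs (Theorem 3.4);
- a proof of the conjecture in [13] that the stripe relaxation of [9] is weaker than the patch relaxation (Proposition 4.1).

Section 3 states the theorems. Their proofs are in Appendices A and B.

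## 2 Relaxations on patches and related work

Let $V$ be a finite set of pixels with $q\ge2$ labels each, and let $\mathcal C$ be a family of subsets of $V$, called factors. We consider energies with real tables,
$$E(\mathbf x)=\sum_{\gamma\in\mathcal C}E_\gamma(\mathbf x_\gamma).$$

Let $\mathcal V$ be a family of patches $\alpha\subseteq V$, possibly with repetitions, such that every pixel and every factor lies in a patch. Distributions $(\tau_\alpha)_{\alpha\in\mathcal V}$ on the labelings of the patches are *consistent* if any two have the same marginal on their overlap. Every subset $\gamma$ of a patch then has a well-defined marginal $\tau_\gamma$.

Write $Q(\mathcal V)$ for the polytope of all vectors $\mu=(\tau_\gamma)_{\gamma\in\mathcal C}$ obtained from consistent families. The *maximal relaxation* on $\mathcal V$ minimizes the expected energy $\langle E,\mu\rangle$ over $Q(\mathcal V)$. Taking marginals shows that
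$$Q(\mathcal V')\subseteq Q(\mathcal V)\quad\text{if every patch of }\mathcal V\text{ lies in a patch of }\mathcal V'. \tag{1}$$

**Partial enumeration.** A patch graph $(\mathcal V,\mathcal E)$ defines a pairwise energy. The labels of node $\alpha$ are the labelings of $\alpha$. Each $E_\gamma$ is shared, with weights summing to one, among the unary terms of the patches containing $\gamma$. An edge costs $0$ if its two labels agree on the overlap, and $+\infty$ otherwise.

Schlesinger's LP chooses a distribution at each node and a coupling on each edge. A coupling of finite cost exists exactly when the two distributions have the same marginal on the overlap: make them conditionally independent given the overlap. So this LP minimizes the expected unary cost over *edge-consistent* families, those that agree along $\mathcal E$.

The theorem of [13], applied after grouping the terms of $E$ by patches, says that this LP is the maximal relaxation under the following condition.

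> **(C)** Whenever $\alpha\cap\alpha'\neq\varnothing$, the patches containing $\alpha\cap\alpha'$ induce a connected subgraph.

We will use the classical junction tree lemma.

**Lemma 2.1** ([18]). *Suppose a patch graph is a tree, and the patches containing any given pixel form a subtree. Then every edge-consistent family consists of marginals of one distribution on the union of the patches.*

**Other related work.** Zhang et al. [21] remove redundant constraints and intermediate clusters from a relaxation without changing it. Coarse partitions of the state space [16] and, for quantum models, renormalization [10] compress large clusters, but may weaken the bound. Cluster pursuit [17, 11] chooses clusters for a given instance. For binary labels the maximal relaxation is the complete edge relaxation of Del Pia and Khajavirad [5], who show that it is exact precisely for $\alpha$-acyclic hypergraphs.

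Exponents of surface order are familiar from variable elimination [4], treewidth-based relaxations [19] and Baker's shifting technique [2]. Our upper bound uses the same elimination idea. A small worst-case error, as in [2], does not imply a bound at least $\mathrm{LP}_K$ on each instance. Neither does a decomposition into wide subproblems of low treewidth, as Section 4 shows.

The closest lower bound is that of Aboulker et al. [1]. They prove that the exact marginal polytope of the binary $K\times K$ grid needs size $2^{\Omega(K)}$. This gives the lower bound in the last row of the table for $d=q=2$. Like them, we use wires and planar gadgets to reach the correlation polytope. The first two rows need a different mechanism, because their exponents can exceed the treewidth of the region used. We are not aware of earlier lower bounds of this kind for patch relaxations.

## 3 Optimization with Hollow Patches

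For $D\subseteq V$, let $\partial D$ be the set of pixels outside $D$ that share a factor with a pixel of $D$.

**Definition 3.1.** A *cell system* for $\mathcal V$ is a family of disjoint nonempty sets $D\subseteq V$ such that

1. no factor meets two cells;
2. every patch that meets a cell $D$ contains $D\cup\partial D$.

The *skeleton* $S$ is the set of pixels in no cell. For each cell fix a tree decomposition $\mathcal T_D$. This is a tree of bags $\beta\subseteq D$ such that the bags containing a given pixel of $D$ form a nonempty subtree, and each set $\gamma\cap D$ with $\gamma\in\mathcal C$ lies in a bag. The *hollow graph* consists of

- the patches $\alpha\cap S$ for $\alpha\in\mathcal V$, joined by the edges $\mathcal E$;
- for each cell $D$, the patches $\partial D\cup\beta$ for $\beta\in\mathcal T_D$, joined as in $\mathcal T_D$;
- for each cell $D$, one edge from a node of its tree to some $\alpha\cap S$ with $D\subseteq\alpha$.

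**Theorem 3.2.** *Let $(\mathcal V,\mathcal E)$ satisfy (C), and take any cell system. The pairwise energy of the hollow graph has the same minimum as $E$. Its Schlesinger LP is equivalent to the maximal relaxation on the full patches $\mathcal V$: the feasible factor marginals are exactly the points of $Q(\mathcal V)$, with the same costs.*

With no cells this is the theorem of [13].

### 3.1 Application to pixel grids

Let $d\ge2$, and let $V=\prod_{i=1}^d[0,N_i)\subset\mathbb Z^d$ have $n$ pixels. All intervals below are sets of integers. Let $Q_K$ and $\mathrm{LP}_K$ be the polytope and the value of the maximal relaxation on the patches
$$(x+[0,K)^d)\cap V,\qquad x\in V.$$
When all $N_i\ge K$, the clipped patches lie inside full ones, so this is the sliding-window relaxation of [13]. Put
$$w(K,g)=K^{d-1}+\frac{K^d}{g+1}.$$

**Theorem 3.3.** *Suppose every factor has $\ell_\infty$-diameter at most $r$, where $1\le r<K$. For every integer $g\ge0$ there is a hollow graph, independent of the tables, with at most $2n$ nodes, $(d+1)n$ edges and $3^{d+1}d\,r\,w(K,g)$ pixels per patch, whose Schlesinger LP has a value $\mathrm{LP}^\circ$ satisfying*
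$$\mathrm{LP}_K(E)\le \mathrm{LP}^\circ(E)\le\mathrm{LP}_{K+g}(E)\qquad\text{for all }E.$$

Taking $g=K$ gives $q^{O(K^{d-1})}$ labels per node for fixed $d$ and $r$. For planar images with $2\times2$ factors and $K\ge4$, the construction reaches a bound at least $\mathrm{LP}_K$ with $12K-27$ pixels per patch. This is less than $K^2$ for $K\ge10$. The gain is therefore asymptotic, and it requires patches larger than the factors. We claim no speed-up at the patch sizes tested in [13].

### 3.2 Lower Bounds using Correlation Polytopes

An *LP of size $\Sigma$* is a polyhedron $\Pi$, given by equations and $\Sigma$ inequalities, together with an affine map $\varphi$ into the space of factor marginals. Both are independent of the tables. Its value on $E$ is $\inf_{y\in\Pi}\langle E,\varphi(y)\rangle$. This is the usual model of extended formulations [6]. It includes every cluster relaxation with a fixed set of clusters.

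**Theorem 3.4.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $d,q\ge2$, $K\ge K_0$ and $g\ge0$. Let $V=[0,N)^d$ with $N\ge K^{2d}(\log_2q)^2$, and let the factors be the pixels and the adjacent pairs. Every LP whose value lies between $\mathrm{LP}_K(E)$ and $\mathrm{LP}_{K+g}(E)$ for all $E$ has size at least*
$$q^{\,c_0\,w(K,g)}.$$

The LP of Theorem 3.3 has size $n\,q^{O(w(K,g))}$. For fixed $d$ and the smallest admissible $N$, the factor $n$ is polynomial in $K$ and $\log q$. The optimal size is then $q^{\Theta(w(K,g))}$. Since $\mathrm{LP}_{K+g}(E)=\min E$ for $g\ge N$, this gives all three rows of the table.

The case $g=0$ explains why Theorem 3.3 has to allow a tighter bound. No reformulation that is exactly equivalent to the sliding-window relaxation can lower the exponent of [13] by more than a constant factor.

## 4 Other Applications

Komodakis and Paragios [9] use horizontal and vertical stripes of width $K$. Each stripe has a distribution, these agree on single pixels, and each factor is shared among the stripes containing it. It was conjectured in [13, Appendix A.2] that this relaxation is weaker than the patch relaxation.

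**Proposition 4.1.** *Consider an $N\times N$ image with $2\le K<N$, whose factors fit in $K\times K$ patches. The stripe bound is at most $\mathrm{LP}_K(E)$ for every $E$. For some binary nearest-neighbor energy it is $0$, while $\mathrm{LP}_2(E)=\min E=1$.*

*Proof.* The patches along a stripe form a path to which Lemma 2.1 applies. A consistent family therefore extends to a distribution on each stripe. These distributions agree on pixels and give the same cost. This proves the first claim.

For the second, let $\Gamma$ be the grid cycle with successive corners
$$(0,0),\ (N-1,0),\ (N-1,1),\ (1,1),\ (1,N-1),\ (0,N-1).$$
Charge $1$ for agreement on one edge of $\Gamma$, and $1$ for disagreement on each other edge of $\Gamma$. Then $\min E=1$. The $2\times2$ patches inside this L-shaped region cover all edges of $\Gamma$ and form a path as in Lemma 2.1. Hence $\mathrm{LP}_2(E)=1$.

No stripe contains all of $\Gamma$, so each stripe has a labeling of zero cost. Mix that labeling equally with its complement. All pixel marginals are then uniform, and the total cost is $0$. ∎

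Thus stripes of any width below $N$ can miss what $2\times2$ patches detect. For nearest-neighbor energies, hollow patches have the same $q^{O(K)}$ dependence on $K$ as dynamic programming on stripes, and they never fall below $\mathrm{LP}_K$.

## A LP relaxation of the hollow graph

### A.1 Proof of Theorem 3.2

Condition 1 of Definition 3.1 gives $\partial D\subseteq S$. A factor that meets no cell lies in some $\alpha\cap S$. A factor that meets $D$ lies in some $\partial D\cup\beta$. So the pairwise energy of the hollow graph is well defined.

Let $\Lambda$ be the set of consistent families on $\mathcal V$, and let $\hat\Lambda$ be the set of edge-consistent families on the hollow graph.

**Mapping $\Lambda\to\hat\Lambda$.** By condition 2, every patch of the hollow graph lies in a patch of $\mathcal V$. Taking marginals of $\tau\in\Lambda$ gives a consistent family on the hollow graph, with the same factor marginals and the same cost. It remains to show that this map is onto.

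**Mapping $\hat\Lambda\to\Lambda$.** Let $\hat\tau\in\hat\Lambda$. By (C), two intersecting patches $\alpha,\alpha'$ are joined by a path of patches containing $\alpha\cap\alpha'$. Each edge of this path preserves the marginal of $\hat\tau$ on $\alpha\cap\alpha'\cap S$. Hence the distributions $\hat\tau_{\alpha\cap S}$ are consistent. In particular they define a marginal $\hat\tau_{\partial D}$ for each cell.

Apply Lemma 2.1 to the tree of $D$. It gives a distribution $\nu_D$ on $D\cup\partial D$ with marginals $\hat\tau_{\partial D\cup\beta}$. The edge that attaches this tree has overlap $\partial D$, so the marginal of $\nu_D$ on $\partial D$ is $\hat\tau_{\partial D}$.

Let $\kappa_D(\mathbf x_D\mid\mathbf x_{\partial D})$ be the conditional distribution under $\nu_D$, fixed arbitrarily on conditions of probability zero. Each patch $\alpha$ is the disjoint union of $\alpha\cap S$ and the cells it contains, and it contains the boundaries of these cells. Therefore
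$$\tau_\alpha(\mathbf x_\alpha)=\hat\tau_{\alpha\cap S}(\mathbf x_{\alpha\cap S})\prod_{D\subseteq\alpha}\kappa_D(\mathbf x_D\mid\mathbf x_{\partial D}) \tag{2}$$
is a distribution.

To compute its marginal on $\alpha\cap\alpha'$, first sum over the cells of $\alpha$ that are not contained in $\alpha'$. These are disjoint from $\alpha'$, and their kernels sum to one. The remaining kernels involve only pixels of $\alpha\cap\alpha'$, by condition 2. Summing over $(\alpha\cap S)\setminus\alpha'$ now leaves
$$\hat\tau_{\alpha\cap\alpha'\cap S}\prod_{D\subseteq\alpha\cap\alpha'}\kappa_D .$$
This is symmetric in $\alpha$ and $\alpha'$, so $\tau\in\Lambda$.

The marginal of (2) on $\alpha\cap S$ is $\hat\tau_{\alpha\cap S}$. For $D\subseteq\alpha$, its marginal on $D\cup\partial D$ is $\hat\tau_{\partial D}\kappa_D=\nu_D$. Thus $\tau$ maps to $\hat\tau$, and the two LPs are equivalent.

Both mappings send families of point masses to families of point masses. In $\Lambda$ these are the labelings of $V$. In $\hat\Lambda$ they are the finite-cost labelings of the hollow graph. So the two energies have the same minimum. ∎

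### A.2 Proof of Theorem 3.3

For an integer $1\le p\le K$ put
$$\lambda=\Big\lceil\frac{K-1-r}{p}\Big\rceil+1,\qquad \ell=p\lambda+r .$$
Then $K+p-1\le\ell\le K+2p-2$.

**Patches.** Let $\mathcal V$ consist of the patches $\alpha_j=(pj+[0,\ell)^d)\cap V$ for $j\in\mathbb Z^d$ with $pj\in V$. Join two patches when their indices are adjacent. The indices of the patches containing a given nonempty set form a box, so (C) holds.

The $K$-cube with lowest corner $x\in V$, clipped to $V$, lies in $\alpha_{\lfloor x/p\rfloor}$ because $\ell\ge K+p-1$. Each $\alpha_j$ is itself a patch of side $\ell$. By (1),
$$Q_{K+2p-2}\subseteq Q(\mathcal V)\subseteq Q_K. \tag{3}$$

**Cells.** Take the nonempty sets $D_i=(pi+[r,p)^d)\cap V$. There are none if $p\le r$. Distinct cells are at distance at least $r+1$, which gives condition 1.

We have $D_i\cup\partial D_i\subseteq pi+[0,p+r)^d$. If $\alpha_j$ meets $D_i$, then $j\le i\le j+\lambda-1$ in every coordinate. In that case the box $pi+[0,p+r)^d$ lies in $pj+[0,\ell)^d$, which gives condition 2.

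Let $\mathcal T_D$ be a path with one bag for each value $y$ of the last coordinate in $D$. This bag holds the pixels of $D$ whose last coordinate is in $[y,y+r]$. There are at most $n$ bags in total and at most $n$ patches $\alpha_j$. So the hollow graph has at most $2n$ nodes and $(d+1)n$ edges.

**Sizes.** A skeleton pixel has a coordinate whose residue modulo $p$ is less than $r$. Along each side of $\alpha_j$ there are at most $r(\lambda+1)\le4rK/p$ such values. Since $\ell\le3K$,
$$|\alpha_j\cap S|\le 4\cdot3^{d-1}d\,r\,K^d/p .$$
Each $\partial D$ lies in some $\alpha_j\cap S$, and a bag has at most $(r+1)p^{d-1}\le2rK^d/p$ pixels.

Choose $p=\min\{K,\lfloor g/2\rfloor+1\}$. Then $2p-2\le g$ and $K^d/p\le2w(K,g)$. Every patch of the hollow graph therefore has at most
$$(8\cdot3^{d-1}d+4)\,r\,w(K,g)\le3^{d+1}d\,r\,w(K,g)$$
pixels. Theorem 3.2 and (3) finish the proof. ∎

For the planar count in Section 3.1, take $r=1$ and $p=K-2$, so that $\lambda=2$. Then $|\alpha_j\cap S|\le(2p+1)^2-4(p-1)^2=12K-27$. The other patches have at most $6p\le 12K-27$ pixels.

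## B Lower bounds on LP size

Let $\mathrm{COR}(M)=\operatorname{conv}\{\zeta\zeta^{\mathsf T}:\zeta\in\{0,1\}^M\}$. We use the following theorem of Kaibel and Weltge, which sharpens a bound from [6].

**Theorem B.1** ([8]). *A polyhedron that has $\mathrm{COR}(M)$ as an affine image needs at least $1.5^M$ inequalities.*

We will show that every convex set between $Q_{K+g}$ and $Q_K$ has an affine section that projects onto a large correlation polytope. It is convenient to work first with local Boolean constraints.

### B.1 Networks

A *network* has a rectangle $\Omega\subset\mathbb Z^2$ of sites. Each site carries three registers $v,h,z\in\{0,1\}^B$. The $j$-th bits of all registers form *layer* $j$. Two kinds of constraint are allowed:

- any relation among the bits in one layer of one site or of two adjacent sites;
- the requirement that a given register is a *flag*, meaning that all its bits are equal. We identify a flag with a single bit.

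A *$k$-window* is the intersection of $\Omega$ with a $k\times k$ square. A *$k$-solution* is a consistent family of distributions on the $k$-windows, each supported on assignments that satisfy all constraints inside the window. In a $k$-solution, any set of registers that fits in a window has a well-defined joint law. Let $P_k$ be the set of vectors of expected bit values of $k$-solutions.

**Lemma B.2.** *There is an absolute constant $a$ with the following property. Let $K'\ge K\ge2a$, and put*
$$k=\lfloor K/a\rfloor,\qquad k'=\lfloor K'/a\rfloor+4,\qquad B=K^{d-2}\lfloor\log_2q\rfloor .$$
*Take a network with $B$ layers on $n_1\times n_2$ sites. Suppose $V$ has nearest-neighbor factors and contains $[0,an_1)\times[0,an_2)\times[0,K)^{d-2}$. Then there are an affine subspace $A$ and a linear map $\pi$ such that*
$$\pi(Q_K\cap A)\subseteq P_k,\qquad P_{k'}\subseteq\pi(Q_{K'}\cap A).$$

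*Proof.* **Tiles.** For $a\equiv1\pmod 7$, mark on each side of an $a\times a$ grid the six pixels that divide it into seven equal parts. Call these 24 pixels *ports*. We claim that for a suitable $a$, every relation on the ports is the projection of the zero set of a nonnegative binary nearest-neighbor energy on this grid.

Take a circuit of two-input NAND gates, with branching wires, that accepts the relation. Draw it in a square with its inputs at the ports. Replace each crossing by a planar crossover circuit [12]. Replace each gate by a triangle on its inputs $x_1,x_2$ and its output $x_3$, with Rosenberg's penalty [15]
$$x_1x_2+(3-2x_1-2x_2)(1-x_3).$$
This penalty is nonnegative and vanishes exactly when the gate is correct. Make each branch point a variable, penalize disagreement along each wire, and penalize the circuit output $0$.

The result is a pairwise energy with the required zero set, on a plane graph. In every sufficiently fine grid this graph is a minor, with each port in the branch set of its input. Place each term on a corresponding pixel or grid edge, and add a sufficiently large penalty for disagreement inside branch sets. There are finitely many relations, so one value of $a$ serves for all of them. This proves the claim.

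**Layout.** Put $b=\lfloor\log_2q\rfloor$, and fix a map from the labels onto $\{0,1\}^b$. Each plane $\mathbb Z^2\times\{u\}$ with $u\in[0,K)^{d-2}$ then provides $b$ binary planes. Following a Hamiltonian path of $[0,K)^{d-2}$, number these $B$ binary planes so that consecutive ones belong to the same plane or to adjacent planes.

Give each site its $a\times a$ tile in every binary plane. The pixels involved form the *block* of the site. On a side shared by two tiles in binary plane $j$, three pairs of facing ports stand for the layer-$j$ bits of one site. The other three pairs stand for those of the other site. Introduce the following penalties.

1. In each tile, take the energy of this relation: the four copies of the site's own bits agree, and all layer-$j$ constraints involving the site hold for the port values.
2. Penalize disagreement between facing ports.
3. For each flag, penalize disagreement between consecutive binary planes at one port carrying that register.

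Each penalty is nonnegative, is a sum of unary and nearest-neighbor terms, and involves at most two adjacent blocks. It therefore lies in a $K$-patch, and its expectation is a linear function of the factor marginals. Let $A$ be the subspace on which all these functions vanish. Let $\pi$ read each expected register bit from a fixed port of its own tile.

**Mapping $Q_K\cap A\to P_k$.** Take a consistent family on the $K$-patches whose factor marginals lie in $A$. Every penalty vanishes almost surely in every patch containing it. The blocks of a $k$-window lie in one $K$-patch. Reading their ports gives a distribution that satisfies the constraints inside the window. These distributions are consistent because the patch distributions are.

**Mapping $P_{k'}\to Q_{K'}\cap A$.** For each tile, fix a rule that produces a labeling from the layer bits of its site and of the neighboring sites. The rule puts these bits on the ports, with zeros for missing neighbors. It gives energy zero whenever the constraints involving the site hold. Represent each string in $\{0,1\}^b$ by a fixed label, and give a fixed label to all pixels outside the blocks.

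A $K'$-patch meets at most $\lfloor K'/a\rfloor+2$ tiles in each of the two directions. Its labels are therefore a function of the registers in one $k'$-window. Push a $k'$-solution forward by these functions. The labels on an overlap of two patches depend only on sites common to both windows, so the resulting family is consistent. All penalties vanish almost surely, and the expected bits are preserved. ∎

### B.2 Test Rows

From now on $K\ge20a$ and $K'=K+g$. The numbers $k,k',B$ are as in Lemma B.2, and $t=\lfloor k/20\rfloor\ge1$.

We say that a network *stores $M$ bits* if there are linear functions $Y^{\varepsilon\varepsilon'}_{uu'}$ of the expected bits, for $u,u'$ in a set of $M$ addresses and $\varepsilon,\varepsilon'\in\{0,1\}$, with two properties.

**(a)** For every $k$-solution there are jointly distributed $\xi,\eta\in\{0,1\}^M$ with $Y^{\varepsilon\varepsilon'}_{uu'}=\Pr[\xi_u=\varepsilon,\ \eta_{u'}=\varepsilon']$ for all indices.

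**(b)** For every $\zeta\in\{0,1\}^M$ there is a $k'$-solution with $Y^{\varepsilon\varepsilon'}_{uu'}=[\zeta_u=\varepsilon]\,[\zeta_{u'}=\varepsilon']$ for all indices.

**Lemma B.3.** *Suppose a network that fits in $V$ as in Lemma B.2 stores $M$ bits. Then every LP whose value lies between $\mathrm{LP}_K$ and $\mathrm{LP}_{K'}$ on all energies has size at least $1.5^M$.*

*Proof.* The set $R=\varphi(\Pi)$ is closed and convex. By separation, the assumption on the values gives $Q_{K'}\subseteq R\subseteq Q_K$. Lemma B.2 then gives
$$P_{k'}\subseteq\pi(R\cap A)\subseteq P_k .$$
Intersect the middle set with the equations $Y^{01}_{uu}=Y^{10}_{uu}=0$ for all $u$, and map it to the matrix $Y^{11}$. In (a), these equations force $\xi=\eta$ almost surely, so the image lies in $\mathrm{COR}(M)$. By (b) and convexity, the image is all of $\mathrm{COR}(M)$. We have added only equations to $\Pi$, so Theorem B.1 applies. ∎

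Both networks below contain row $1$ and the columns $[-2t,2t]$. Both impose $v(x,y)=v(x,y+1)$ everywhere. Write $v_x=v(x,1)$.

A *test* is a list of conditions of the form "bit $j$ of $v_x$ equals $\varepsilon$", with $|x|\le2t$ and at most one condition per column. To implement it in a row $y$, make $h(x,y)$ a flag for $|x|\le2t$, and require
$$h(x,y)=h(x-1,y)\wedge[\,v(x,y)\text{ satisfies the condition of column }x\,].$$
At $x=-2t$ the first term is omitted, and an absent condition counts as true. Since the registers $h$ are flags, each of these constraints can be written in a single layer. The *output* of the test is $h(2t,y)$.

The set $[-2t,2t]\times\{y,y+1\}$ fits in a $k$-window. So in a $k$-solution the vector $(v(x,y))_{|x|\le2t}$ has the same law in every row. Consequently, the expected output of a test is the probability that its conditions hold in row $1$.

**Lemma B.4.** *There is a network with $4t+1$ columns and $4M^2$ rows that stores $M=tB$ bits.*

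*Proof.* For an address $u=(i,j)\in[1,t]\times[1,B]$, let $\xi_u$ be bit $j$ of $v_{-t-i}$, and let $\eta_u$ be bit $j$ of $v_{t+i}$. Use one row for each test "$\xi_u=\varepsilon$ and $\eta_{u'}=\varepsilon'$", and let $Y^{\varepsilon\varepsilon'}_{uu'}$ be its expected output. Property (a) follows from the preceding paragraph. For (b), set $\xi=\eta=\zeta$ and evaluate the tests. This gives a single assignment that satisfies all constraints. ∎

### B.3 Frustrated Rings

To store more bits than can cross the boundary of a window, we read a small part of the data at a time. The part is selected by coins, and the data being read must not be allowed to adapt to the selection.

Each coin is the value of a cycle with one negation, slightly too wide to fit in a window. Four windows around this cycle form a Popescu–Rohrlich box [14]. The independence that we derive is a form of the monogamy of such boxes [3]. Two copies of the data are queried separately, in the spirit of two-prover protocols [7].

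**Lemma B.5.** *Let $s=k'-k+2$, and suppose $s\le t$. Put $m=\lfloor t/s\rfloor$. There is a network with at most $3k$ columns and $2k+4M^2$ rows that stores $M=mtB$ bits.*

*Proof.* **Construction.** Put $H=\lceil k'/2\rceil$. We have $k'\le k+t-2$, $2m\le t$ and $20t\le k$. Hence
$$t<H,\qquad H+2m+t+1\le k. \tag{4}$$
Take $\Omega=[-k',k']\times[-H-2m,\ H+2m+4M^2]$.

There is one ring for each $f\in F=\{\pm1,\dots,\pm m\}$. For $f>0$ define three columns,
$$\mathrm{dat}(f)=s(f-1)+1,\qquad \mathrm{near}(f)=sf,\qquad \mathrm{far}(f)=sf-k' .$$
The columns of $-f$ are their negatives. Data and near columns lie in $[-t,t]$, and far columns lie outside $[-2t,2t]$. All these columns are distinct. Assign distinct rows $y_f\in[H+1,H+2m]$ to the rings. Besides the constancy of $v$ along columns, impose the following constraints.

1. *Coins.* In the near columns $v$ is a flag. Write $c_f=v_{\mathrm{near}(f)}$, $c^+=(c_1,\dots,c_m)$ and $c^-=(c_{-1},\dots,c_{-m})$.

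2. *Rungs.* In row $y_f$, the register $h$ is constant between columns $\mathrm{far}(f)$ and $\mathrm{near}(f)$, and equals $v$ at both ends. The same holds in row $-y_f$, except that at the far end $h$ is the complement of $v$.

3. *Data.* In each row $i\in[1,t]$, the register $z$ is constant between columns $\mathrm{dat}(f)$ and $\mathrm{near}(f)$. Write $z_{f,i}=z(\mathrm{dat}(f),i)$, and $z_{f,i,j}$ for its $j$-th bit.

4. *Read-out.* In each row $i\in[1,t]$, require $h(0,i)=0$. For $1\le x\le t+i$ require $h(x,i)=h(x-1,i)$, except in near columns, where the constraint is
$$h(x,i)=h(x-1,i)\oplus\big(v(x,i)\wedge z(x,i)\big).$$
Require $h(t+i,i)=v(t+i,i)$. Impose the mirror image of these constraints on the left.

5. *Tests.* The addresses are the triples in $[1,m]\times[1,t]\times[1,B]$. For $u=(f,i,j)$, $u'=(f',i',j')$ and each $\varepsilon,\varepsilon'$, use one row above $H+2m$ for the test
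$$c^-=e_f,\qquad c^+=e_{f'},\qquad (v_{-t-i})_j=\varepsilon,\qquad (v_{t+i'})_{j'}=\varepsilon',$$
where $e_f$ is the $f$-th unit vector. Let $Y^{\varepsilon\varepsilon'}_{uu'}$ be $4^m$ times its expected output.

The constraints inside the *core* $[-2t,2t]\times[1,t]$ imply
$$v_{t+i}=\bigoplus_{f=1}^m c_f\,z_{f,i},\qquad v_{-t-i}=\bigoplus_{f=1}^m c_{-f}\,z_{-f,i}. \tag{5}$$

**Property (a).** Fix a $k$-solution. The core fits in a window, and $\Pr$ will refer to its law. For $f>0$, let $W_f$ be the contents of the sites $[-t,\mathrm{dat}(f)]\times[1,t]$. We claim that
$$c_f\text{ is uniform and independent of }W_f. \tag{6}$$

Consider the intervals
$$I_1=[-t,t],\quad I_2=[\mathrm{far}(f),\mathrm{dat}(f)],\quad J_1=[1,H+2m],\quad J_2=[-H-2m,t].$$
The interval $I_2$ has exactly $k'-s+2=k$ elements. Together with (4), this shows that each of the four rectangles below fits in a $k$-window. Each of them contains the sites of $W_f$. The column and rung constraints give the following identities almost surely.

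| Rectangle | Identity |
|---|---|
| $I_1\times J_1$ | $c_f=h(0,y_f)$ |
| $I_2\times J_1$ | $h(0,y_f)=v_{\mathrm{far}(f)}$ |
| $I_2\times J_2$ | $v_{\mathrm{far}(f)}=\neg h(0,-y_f)$ |
| $I_1\times J_2$ | $\neg h(0,-y_f)=\neg c_f$ |

The joint law of $W_f$ and any one of these registers does not depend on the window in which it is computed. Chaining the four identities shows that $(W_f,c_f)$ and $(W_f,\neg c_f)$ have the same law. This proves (6). The mirror statement holds for $c_{-f}$.

The variable $W_f$ determines all coins and data on the left, the coins $c_1,\dots,c_{f-1}$, and the data of rings $1,\dots,f$. Let $G$ be an event determined by the left coins, the left data and the data of ring $f$. Apply (6) to $c_m,c_{m-1},\dots,c_f$ in this order. Each step removes one coin and contributes a factor $1/2$, whatever value is prescribed for that coin. Thus
$$\Pr[G,\ c^+=e_f]=2^{-(m-f+1)}\Pr[G,\ c_1=\dots=c_{f-1}=0]=\Pr[G,\ c^+=0]. \tag{7}$$
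The mirror identity holds for $c^-$. Taking $f=1$ in both identities gives $\Pr[c^-=c^+=0]=4^{-m}$.

By (5), the expected output of the test for $(u,u',\varepsilon,\varepsilon')$ is
$$\Pr[c^-=e_f,\ c^+=e_{f'},\ z_{-f,i,j}=\varepsilon,\ z_{f',i',j'}=\varepsilon'].$$
By (7) we may replace $c^+=e_{f'}$ with $c^+=0$. By its mirror image we may then replace $c^-=e_f$ with $c^-=0$. Therefore
$$Y^{\varepsilon\varepsilon'}_{uu'}=\Pr[z_{-f,i,j}=\varepsilon,\ z_{f',i',j'}=\varepsilon'\mid c^-=c^+=0].$$
The conditioning event does not depend on the test. So (a) holds, with $\xi$ and $\eta$ the left and right data conditioned on this event.

**Property (b).** Write $\zeta$ into the data registers of both halves. For $c\in\{0,1\}^F$, define two assignments $\omega^{\rm up}(c)$ and $\omega^{\rm low}(c)$ of the whole network. In both of them:

- the near column and the two rungs of ring $f$ carry $c_f$;
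- the read-out registers, the columns $\pm(t+i)$ and the test rows are computed from their constraints;
- unused registers are zero.

The far column of ring $f$ carries $c_f$ in $\omega^{\rm up}(c)$, and $\neg c_f$ in $\omega^{\rm low}(c)$. Thus $\omega^{\rm up}(c)$ violates only the far-end constraints of the lower rungs, which lie in rows below $-H$. Likewise $\omega^{\rm low}(c)$ violates only the far-end constraints of the upper rungs, which lie in rows above $H$.

Call a $k'$-window *low* if it contains a row below $-H$. Since $k'\le2H$, a low window contains no row above $H$. Let $c$ be uniform. Give low windows the law of $\omega^{\rm low}(c)$, and all other windows the law of $\omega^{\rm up}(c)$. Every constraint inside a window then holds, and windows of the same type agree on their overlaps.

Let $O$ be the overlap of two windows of different types. It lies in the rows $[-H,H]$ and spans at most $k'$ columns. Let $F_0$ be the set of rings whose far column meets $O$. If $f\in F_0$ is positive, then every column of $O$ is at most
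$$\mathrm{far}(f)+k'-1<\mathrm{near}(f).$$
In the rows $[-H,H]$, every register that depends on $c_f$ lies either in the far column of $f$ or in a column $x\ge\mathrm{near}(f)$. So inside $O$ the coin $c_f$ affects only its own far column. By symmetry the same is true for negative $f\in F_0$. Hence
$$\omega^{\rm low}(c)\big|_O=\omega^{\rm up}(c\oplus\mathbf 1_{F_0})\big|_O .$$
Since $c\oplus\mathbf 1_{F_0}$ is also uniform, the two laws agree on $O$. We have constructed a $k'$-solution.

No low window meets a test row. Under $\omega^{\rm up}(c)$, the coin conditions of a test hold with probability $4^{-m}$. When they hold, the two tested bits are $\zeta_u$ and $\zeta_{u'}$, by (5). This proves (b). ∎

### B.4 Proof of Theorem 3.4

Take $K_0=20a$. Then
$$\frac K{40a}\le t\le\frac K{20a},\qquad B\ge\tfrac12K^{d-2}\log_2q,\qquad s\le g+6\le6(g+1).$$

Both networks have $M\le t^2B\le K^d\log_2q/(20a)^2$. Their sides occupy at most
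$$a(3k+4M^2)\le3K+\tfrac12K^{2d}(\log_2q)^2\le N$$
pixels, so they fit in $V$.

The network of Lemma B.4 always stores $tB$ bits. If $s>t$, this is at least $t^2B/s$. If $s\le t$, the network of Lemma B.5 stores $mtB\ge t^2B/(2s)$ bits. In either case, one of the two networks stores
$$M\ \ge\ \max\Big\{tB,\ \frac{t^2B}{12(g+1)}\Big\}\ \ge\ c_1\,w(K,g)\log_2q$$
bits, where $c_1>0$ depends only on $a$. By Lemma B.3, the LP has size at least $1.5^M\ge q^{c_0w(K,g)}$, with $c_0=c_1\log_21.5$. ∎
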